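# Positive Solutions of Δu + u² = λg for Large λ and the Curvature of the Boundary

Claude

*Autonomous unpublished manuscript*

Nirenberg's Dirichlet problem $\Delta u+u^2=\lambda g$ is studied on a smooth bounded domain $\Omega\subset\mathbb R^N$, for $g>0$ on $\overline\Omega$ and $\lambda\to+\infty$. Put $K_g:=\frac54\partial_\nu\log g-H$ on $\partial\Omega$, where $\nu$ is the inner normal and $H$ the sum of the principal curvatures. If $N\le5$, $g\in C^1$, and $K_g<0$ at one boundary point, there is no nonnegative solution for large $\lambda$. Conversely, in every dimension, a smooth $g$ with $K_g>0$ can be perturbed so that positive solutions exist for arbitrarily large $\lambda$. The perturbation is $C^\infty$-small near the boundary, small in $C^{0,\alpha}$ for any given $\alpha<1$, and smooth off one interior hypersurface. Hence, for $N\le5$ and a generic continuous $g>0$, existence and nonexistence both occur for arbitrarily large $\lambda$. On intervals and annuli, existence is also obtained for smooth $g$.

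*Keywords:* Semipositone problem, positive cone, mean curvature, adiabatic invariant, rapidly oscillating solution

*2020 Mathematics Subject Classification:* 35J61, 35B09, 35B25, 58E05

## 1. Introduction

The paper [12] asks when a critical point of a functional on a closed convex set is a free critical point. Its motivating example is, for $\lambda=1$, the problem

$$\Delta u+u^2=\lambda g(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

with $g\ge0$ and $N<6$. Nirenberg [13] found two solutions, one of them negative. Looking for a positive one, Chang [5] obtained two critical points of the energy on the positive cone. Marano and Mosconi [12, Example 4.1] then showed that (1) has no positive solution when $N=1$, $g\equiv1$, and $\lambda$ is large. This leaves open which data $(\Omega,g)$ behave like their example. We address that question for $g>0$ on $\overline\Omega$, by studying whether

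$$S(g):=\{\lambda>0:\ (1)\text{ has a solution that is positive in }\Omega\}$$

is bounded.

Problem (1) is superlinear and semipositone. For autonomous problems of this type, nonexistence at large parameter values was proved in balls [4], for radial solutions in annuli [3], and for a class of systems in general domains [6]. With a variable forcing term the outcome is different, and it depends on the sign of

$$K_g:=\tfrac54\,\partial_\nu\log g-H\quad\text{on }\partial\Omega. \tag{2}$$

- If $N\le5$, $g\in C^1$, and $K_g<0$ at a single point, then $S(g)$ is bounded (Corollary 3.4). This is a case of Theorem 3.3, a local necessary condition for general non-autonomous equations.
- If $g$ is smooth and $K_g>0$ everywhere, then $S$ is unbounded for a generic small perturbation of $g$ that is smooth off one interior hypersurface and Hölder continuous of every order $\alpha<1$ (Theorem 4.4). This holds on every smooth bounded domain, in every dimension. In particular, the constant $5/4$ is sharp.
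- For $N\le5$ and a generic continuous $g>0$, both $S(g)$ and its complement are unbounded (Corollary 4.5).
- On intervals and annuli, Theorem 5.1 gives almost matching necessary and sufficient conditions for radial solutions with smooth radial $g$. For instance, if $\beta$ is large, then $u''+u^2=\lambda(1+\beta(1-x^2))$, $u(\pm1)=0$, has at least any prescribed number of positive solutions for *all* large $\lambda$.

Section 6 shows that these solutions are not the mountain pass points on the cone. Three cases are not settled here: the borderline $\min K_g=0$, nonexistence for $N\ge6$ without the bound $u=O(\sqrt\lambda)$, and existence on a general domain with $g$ smooth everywhere.

Section 3 starts from the recent classification of bounded solutions in a half-space [10, 14]. That result identifies a periodic limit profile at the boundary but does not exclude it. The curvature enters at the next order, and we detect it through a localized energy inequality and an overdetermined linear estimate in a slab. Section 4 uses the modulation expansion of Whitham and Luke [17, 11]. There the new steps are to keep the wave positive and to extinguish it inside $\Omega$ by a small resonant change of $g$. Adiabatic invariants were applied to one-dimensional singular perturbation problems in [7], and weighted areas similar to ours govern concentration on spheres in [1].

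## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded domain with $C^\infty$ boundary, $d$ is the distance to $\partial\Omega$, and $\Omega_\delta:=\{x\in\overline\Omega: d(x)\le\delta\}$. For small $\delta$ we identify $\Omega_\delta$ with $\partial\Omega\times[0,\delta]$ and write $\Pi$ for the projection onto $\partial\Omega$. Set $\nu:=\nabla d$ and $H:=-\Delta d|_{\partial\Omega}$, so that $H=(N-1)/R$ for a ball of radius $R$.

Solutions belong to $W^{2,q}$ for all $q<\infty$. When $N\le5$ and $g$ is bounded, this includes every $H_0^1$ solution of (1). We denote by $\phi_1>0$ the first Dirichlet eigenfunction and by $\lambda_1$ its eigenvalue. Put $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$.

With $\varepsilon:=\lambda^{-1/4}$ and $v:=\varepsilon^2u$, Problem (1) becomes

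$$\varepsilon^2\Delta v+v^2=g\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega. \tag{3}$$

The nonconstant periodic solutions of $X''+X^2=1$ are labelled by their minimum $\mu\in(-1,1)$. Write them as $X(t)=P(\mu,\omega(\mu)t)$, where $P(\mu,\cdot)$ has least period $2\pi$ and $P(\mu,0)=\mu$. We need the following facts.

**(p₁)** $P(\mu,\tau)$ is even in $\tau$, increasing on $(0,\pi)$, and $P(\mu,\pi)>1$. Both $P$ and $\omega$ are smooth up to $\mu=1$, with $P(1,\cdot)\equiv1$ and $\omega(1)=\sqrt2$.

**(p₂)** The area $j(\mu):=\omega\int_{\mathbb T}P_\tau^2\,d\tau$ enclosed by the orbit satisfies $j'=2\pi(\mu^2-1)/\omega<0$. We put $j_0:=j(0)$.

**(p₃)** $\omega'>0$ on $(-1,1)$. If $\tilde\omega$ denotes $\omega$ as a function of $j$, then $\tilde\omega'\le-c<0$ on $(0,j_0]$.

The first two are standard; for smoothness at $\mu=1$, substitute $X=1+(\mu-1)Z$. To check (p₃), let $\mathcal H:=\frac12X'^2+\frac13X^3-X$, and let $-\rho\in(-2,-1)$ be the least root of $\frac13X^3-X=\mathcal H$. The other roots are $\rho/2\pm b$, where $b:=(3-3\rho^2/4)^{1/2}$. Hence $\mu=\rho/2-b$ has positive derivative in $\rho$, and

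$$\frac{2\pi}\omega=\sqrt6\int_0^\pi\Big(\frac{3\rho}2+b\cos\varphi\Big)^{-1/2}d\varphi .$$

The integral increases with $b$ by convexity, and $b$ decreases with $\rho$. So the derivative of the period with respect to $\rho$ is at most a negative constant. Since $dj/d\rho=2\pi(1-\rho^2)/\omega$, (p₃) follows.

The next result was obtained independently in the preprints [14, Corollary 1.5] and [10, Theorem 1.1]. Our existence results do not use it.

**Theorem 2.1.** *Let $f_0:[0,+\infty)\to\mathbb R$ be locally Lipschitz continuous. Every bounded nonnegative classical solution of $-\Delta z=f_0(z)$ in $\{x_N>0\}$ that vanishes on $\{x_N=0\}$ depends only on $x_N$.*

## 3. A necessary condition at the boundary

Fix $x_0\in\partial\Omega$ and put $D:=\Omega\cap B_r(x_0)$. Given $f\in C^1(\overline D\times[0,+\infty))$, set $F(x,s):=\int_0^sf(x,t)\,dt$ and consider the local problem

$$-\varepsilon^2\Delta v=f(x,v),\quad v\ge0\ \text{ in }D,\qquad v=0\ \text{ on }\partial\Omega\cap B_r(x_0). \tag{4}$$

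The hypotheses are as follows.

**(h₁)** $f(x_0,0)<0$, and there is $M>0$ such that $F(x_0,\cdot)<0$ on $(0,M)$, $F(x_0,M)=0$, and $f(x_0,\cdot)>0$ on $[M,+\infty)$.

**(h₂)** For some $p>1$ with $(N-2)p<N+2$, the ratio $f(x,s)/s^p$ converges uniformly on $\overline D$, as $s\to+\infty$, to a positive function.

Under (h₁), the solution of

$$-U''=f(x_0,U),\qquad U(0)=U'(0)=0$$

is nonnegative and periodic. Let $T$ be its least period. For $x$ near $x_0$, let $M(x)$ be the zero of $F(x,\cdot)$ close to $M$, and define the *action*

$$\mathcal A(x):=2\int_0^{M(x)}\sqrt{-2F(x,s)}\,ds .$$

The substitution $s=U(t)$ and an integration by parts give

$$\mathcal A(x_0)=\int_0^TU'^2dt,\qquad \partial_\nu\mathcal A(x_0)=-\int_0^T\partial_\nu F(x_0,U)\,dt=\int_0^Tt\,\partial_\nu f(x_0,U)\,U'dt. \tag{5}$$

Moreover, $U(x_N)$ *is the only bounded nonnegative half-space solution for* $f_0:=f(x_0,\cdot)$. Indeed, such a solution is one-dimensional by Theorem 2.1. If its initial slope were positive, it would increase beyond $M$. Being bounded, it would then reach a critical point, because $f_0>0$ on $[M,+\infty)$. By reflection about that point it would cross zero with negative slope.

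**Lemma 3.1.** *Under* (h₂), *the solutions of* (4) *with $\varepsilon\le1$ are uniformly bounded in $\Omega\cap B_{r/2}(x_0)$.*

**Proof.** We use the blow-up argument of [9]. Suppose $\{v_n\}$ is unbounded there. Let $\xi_n$ maximize $(\frac34r-|x-x_0|)\,v_n(x)^{(p-1)/2}$ on $\overline\Omega\cap\overline B_{3r/4}(x_0)$. Put $M_n:=v_n(\xi_n)$ and $2\rho_n:=\frac34r-|\xi_n-x_0|$. Then $\rho_nM_n^{(p-1)/2}\to+\infty$, and $v_n\le2^{2/(p-1)}M_n$ in $\Omega\cap B_{\rho_n}(\xi_n)$.

A subsequence of $M_n^{-1}v_n(\xi_n+\varepsilon_nM_n^{(1-p)/2}\,\cdot)$ therefore converges to a nontrivial bounded nonnegative solution of $-\Delta z=cz^p$, $c>0$. The limit is defined either in $\mathbb R^N$ or in a half-space, with zero boundary values. Both cases are excluded by the Liouville theorems of [8, 9]. □

**Lemma 3.2.** *Let $\Sigma:=\mathbb R^{N-1}\times(0,T)$, with variables $(y,t)$, and let $q\in L^\infty(0,T)$. There is $C>0$ such that every compactly supported $w\in C^2(\overline\Sigma)$ with $w(\cdot,0)=0$ satisfies*

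$$\|w\|_{H^1(\Sigma)}^2+\|w_t(\cdot,T)\|_2^2\le C\big(\|\Delta w+qw\|_2^2+\|w_t(\cdot,0)\|_2^2+\|w(\cdot,T)\|_{H^1}^2\big).$$

**Proof.** Put $h:=\Delta w+qw$ and call $Q$ the bracket on the right. Multiplying by $w_t$ and by $w$ yields

$$\|w_t(\cdot,T)\|_2^2=\|w_t(\cdot,0)\|_2^2+\|\nabla_yw(\cdot,T)\|_2^2+2\int_\Sigma(h-qw)w_t\le\|\nabla w\|_2^2+C(Q+\|w\|_2^2),$$

$$\|\nabla w\|_2^2=\int_{t=T}ww_t+\int_\Sigma(qw-h)w\le\tfrac12\|w_t(\cdot,T)\|_2^2+C(Q+\|w\|_2^2).$$

Thus $\|\nabla w\|_2^2+\|w_t(\cdot,T)\|_2^2\le C_1(Q+\|w\|_2^2)$.

The Fourier transform in $y$ solves $\hat w_{tt}+(q-|\xi|^2)\hat w=\hat h$ with $\hat w(\xi,0)=0$. By Gronwall's lemma, the frequencies $|\xi|\le\rho$ contribute at most $C_\rho Q$ to $\|w\|_2^2$. The others contribute at most $\rho^{-2}\|\nabla w\|_2^2$. Choosing $\rho^2=2C_1$ completes the proof. □

**Theorem 3.3.** *Let $N\ge1$ and let* (h₁) *hold. Suppose* (4) *has solutions along a sequence $\varepsilon\to0^+$, and either these are uniformly bounded or* (h₂) *holds. Then*

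$$\partial_\nu\mathcal A(x_0)\ge H(x_0)\,\mathcal A(x_0).$$

**Proof.** By Lemma 3.1 we may assume the solutions uniformly bounded. When $N=1$, the variable $y$ and the cut-off below are absent.

*Step 1: rescaling.* Choose coordinates in which $x_0=0$ and, locally, $\Omega=\{x_N>\gamma(x')\}$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Then $\Delta\gamma(0)=H(x_0)$. Define

$$\bar x:=(\varepsilon y,\gamma(\varepsilon y)),\quad x:=\bar x+\varepsilon te_N,\quad z(y,t):=v(x),\quad w(y,t):=z(y,t)-U(t).$$

With the derivatives of $\gamma$ evaluated at $\varepsilon y$, equation (4) reads

$$\Delta z+f(\bar x,z)=r_1+r_2, \tag{6}$$

$$r_1:=2\nabla\gamma\cdot\nabla_yw_t-|\nabla\gamma|^2z_{tt},\qquad r_2:=\varepsilon\Delta\gamma\,z_t-f(x,z)+f(\bar x,z).$$

Put $R:=\varepsilon^{-1/3}$, so that $\varepsilon R=R^{-2}=\varepsilon^{2/3}$. If $|y_\varepsilon|\le R$, Schauder estimates show that a subsequence of $z(y_\varepsilon+\cdot,\cdot)$ converges in $C^2_{\rm loc}$, up to the boundary, to a bounded nonnegative half-space solution. The limit must be $U$. Therefore

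$$w\to0\quad\text{in the }C^2\text{ norm of }\{|y|\le R,\ 0\le t\le2T\}. \tag{7}$$

Take $\zeta(y):=\zeta_0(y/R)^2$ with $0\not\equiv\zeta_0\in C_c^\infty(B_1)$. For every $\eta>0$,

$$|\nabla\zeta|\le\eta\zeta+C_\eta\varepsilon^{2/3},\qquad|\Delta\zeta|\le C\varepsilon^{2/3},\qquad|\Delta(\zeta^2)|\le C\varepsilon^{2/3}\zeta. \tag{8}$$

Set $\Lambda:=\int\zeta^2dy$, which is a constant times $R^{N-1}$, and

$$\mathcal E:=\int_\Sigma\zeta^2(w^2+|\nabla w|^2)+\int_{t=T}\zeta^2w_t^2,\qquad \mathcal B:=\int_{t=0}\zeta^2w_t^2+\int_{t=T}\zeta^2(w^2+|\nabla_yw|^2).$$

*Step 2: $\mathcal B$ controls $\mathcal E$.* Let $q:=f_s(x_0,U)$. By (6)–(7), on the support of $\zeta$ one has

$$|\Delta w+qw|\le o(1)|w|+C\varepsilon^{2/3}.$$

Apply Lemma 3.2 to $\zeta w$. By (8) and the boundedness of $w$ and $\nabla w$,

$$\mathcal E\le C\mathcal B+(C\eta^2+o(1))\mathcal E+C_\eta\varepsilon^{4/3}\Lambda.$$

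Fixing $\eta$ small, we obtain a constant $C_0$ such that, for small $\varepsilon$,

$$\mathcal E\le C_0(\mathcal B+\varepsilon^{4/3}\Lambda). \tag{9}$$

*Step 3: the constraint $z\ge0$ at the first trough.* Let $a:=-f(x_0,0)=U''(T)>0$. By (7), both $z(y,T)$ and $z_t(y,T)$ tend to zero uniformly for $|y|\le R$. With $h:=-z_t(y,T)/a$, Taylor's formula gives

$$0\le z(y,T+h)=z(y,T)-\frac{1+o(1)}{2a}\,z_t(y,T)^2.$$

So, at $t=T$, we have $\frac12z_t^2\le(a+o(1))z$, while $F(\bar x,z)=-(a+o(1))z$. For any fixed $\eta\in(0,\frac12)$ and small $\varepsilon$, it follows that

$$\tfrac12z_t^2+F(\bar x,z)\le\eta z_t^2-\eta az\le\eta w_t^2-w^2\quad\text{at }t=T. \tag{10}$$

*Step 4: energy balance.* Multiply (6) by $\zeta^2z_t$ and integrate over $\Sigma$. Since $\bar x$ does not depend on $t$,

$$\int\zeta^2\Big[\tfrac12z_t^2-\tfrac12|\nabla_yw|^2+F(\bar x,z)\Big]_{t=0}^{t=T}dy=\int_\Sigma\zeta^2(r_1+r_2)z_t+\int_\Sigma z_t\nabla(\zeta^2)\cdot\nabla_yw. \tag{11}$$

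By (10), the left-hand side is at most $\eta\mathcal E-\frac12\mathcal B$.

On the right, write $z_t=U'+w_t$. Since $U'(0)=U'(T)=0$, integration by parts gives

$$\int_\Sigma\zeta^2U'\,\nabla\gamma\cdot\nabla_yw_t=-\int_\Sigma\zeta^2U''\,\nabla\gamma\cdot\nabla_yw,\qquad\int_\Sigma U'\,\nabla(\zeta^2)\cdot\nabla_yw=-\int_\Sigma U'w\,\Delta(\zeta^2).$$

Using (7), (8), and $|\nabla\gamma|\le C\varepsilon^{2/3}$, we infer

$$\begin{aligned}\Big|\int_\Sigma\zeta^2r_1z_t\Big|+\Big|\int_\Sigma z_t\nabla(\zeta^2)\cdot\nabla_yw\Big|&\le2\eta\mathcal E+C_\eta\varepsilon^{2/3}\!\int_\Sigma\zeta(|w|+|\nabla w|)+C\varepsilon^{4/3}\Lambda\\&\le3\eta\mathcal E+C_\eta\varepsilon^{4/3}\Lambda.\end{aligned}$$

Finally, $r_2=\varepsilon\big(H(x_0)U'-t\,\partial_\nu f(x_0,U)+o(1)\big)$ uniformly. Hence, by (5),

$$\int_\Sigma\zeta^2r_2z_t=\varepsilon\Lambda\big((H\mathcal A-\partial_\nu\mathcal A)(x_0)+o(1)\big).$$

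Identity (11) now entails

$$\tfrac12\mathcal B\le4\eta\mathcal E+\varepsilon\Lambda\big((\partial_\nu\mathcal A-H\mathcal A)(x_0)+o(1)\big).$$

Choose $\eta<1/(8C_0)$, insert (9), divide by $\varepsilon\Lambda$, and let $\varepsilon\to0^+$. □

For $f(x,s)=s^p-g(x)$, the action is a constant multiple of $g^{(p+3)/(2p)}$. The substitution $u=\lambda^{1/p}v$ thus gives the following.

**Corollary 3.4.** *Let $p>1$ and $(N-2)p<N+2$. Suppose $g$ is bounded, and is positive and $C^1$ near a point $x_0\in\partial\Omega$ at which*

$$\frac{p+3}{2p}\,\partial_\nu\log g<H.$$

*Then the Dirichlet problem for $\Delta u+u^p=\lambda g$ has no nonnegative solution for large $\lambda$. In particular, this applies to* (1) *when $N\le5$ and $K_g(x_0)<0$.*

**Remark 3.5.** If $\Omega$ lies in a ball of radius $R$, then $H\ge(N-1)/R$ somewhere. So, for $N\le5$ and positive $g\in C^1(\overline\Omega)$, the set $S(g)$ is bounded whenever $\partial_\nu\log g<4(N-1)/(5R)$ on $\partial\Omega$.

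## 4. The converse

Let $g\in C^\infty(\overline\Omega)$ be positive. We look for solutions of (3) close to $\sqrt g\,P(\mu(x),\theta_0(x)/\varepsilon)$. The corresponding modulation equations are

$$|\nabla\theta_0|=g^{1/4}\omega(\mu),\quad\operatorname{div}\Big(g^{5/4}j(\mu)\frac{\nabla\theta_0}{|\nabla\theta_0|}\Big)=0\ \text{ in }\Omega_\delta,\qquad\theta_0=\mu=0\ \text{ on }\partial\Omega. \tag{12}$$

Write $k:=|\nabla\theta_0|$, $\mathbf e:=\nabla\theta_0/k$, and $J(x,k):=g^{5/4}j(\omega^{-1}(kg^{-1/4}))$. Eliminating $\mu$ gives the second order equation $\operatorname{div}(J\mathbf e)=0$, whose principal coefficient matrix is

$$\mathbf a:=J_k\,\mathbf e\otimes\mathbf e+\frac Jk\,(\mathrm{Id}-\mathbf e\otimes\mathbf e).$$

By (p₂)–(p₃) one has $J_k<0<J$, so the equation is hyperbolic.

Call $g$ *$\delta$-admissible* if (12) has a smooth solution such that, throughout $\Omega_\delta$ and for some $c>0$,

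$$cd\le\mu\le\tfrac12,\qquad\partial_\nu\theta_0>0,\qquad\mathbf a\nu\cdot\nu<0,\qquad\mathbf a\text{ is positive definite on }\nu^\perp. \tag{13}$$

Then $\operatorname{div}(\mathbf a\nabla\,\cdot)$ is a linear wave operator on the closed manifold $\partial\Omega$, with time variable $d$. Its Cauchy problem with smooth data is therefore uniquely and smoothly solvable in all of $\Omega_\delta$. For $N=1$ these are ordinary differential equations.

**Lemma 4.1.** *Let $g_0\in C^\infty(\overline\Omega)$ be positive, with $K_{g_0}>0$ on $\partial\Omega$. There exist $\delta_0,\eta_0>0$ and $m\in\mathbb N$ such that every smooth $g$ with $\|g-g_0\|_{C^m(\overline\Omega)}<\eta_0$ is $\delta_0$-admissible.*

**Proof.** Prescribe $\theta_0=0$ and $\partial_\nu\theta_0=g^{1/4}\omega(0)$ on $\partial\Omega$. There $\mathbf e=\nu$, so the last three conditions in (13) hold initially. We apply the local existence theorem for quasilinear wave equations [16, Chapter 16]. It provides a smooth solution whose existence time and $C^3$ norm are controlled by finitely many derivatives of the data and coefficients. Both are thus uniform for $g$ in a $C^m$ neighborhood of $g_0$.

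On $\partial\Omega$ we have $\operatorname{div}\mathbf e=-H$. Hence (12) gives $\partial_\nu\log(g^{5/4}j(\mu))=H$, that is,

$$\partial_\nu\mu=\frac{j_0}{|j'(0)|}\,K_g>0.$$

Since $\mu$ is uniformly bounded in $C^2$, (13) holds in a collar of uniform width. □

For an admissible $g$, put $V_0(x,\tau):=\sqrt{g(x)}\,P(\mu(x),\tau)$.

**Lemma 4.2.** *Let $g$ be $\delta'$-admissible and let $l\ge2$ be an integer. There is $W\in C^\infty(\Omega_{\delta'}\times\mathbb T\times[0,1])$ with $W(\cdot,\cdot,0)=V_0$ such that, for small $\varepsilon$, the function $v:=W(x,\theta_0/\varepsilon,\varepsilon)$ satisfies*

$$v=0<\partial_\nu v\ \text{ on }\partial\Omega,\qquad v>0\ \text{ in }\Omega_{\delta'}\setminus\partial\Omega,\qquad\|\varepsilon^2\Delta v+v^2-g\|_{C^l(\Omega_{\delta'})}=O(\varepsilon).$$

**Proof.** Inserting $V(x,\theta(x)/\varepsilon)$ into (3) leads to

$$\mathcal P:=|\nabla\theta|^2V_{\tau\tau}+V^2-g+\varepsilon(2\nabla\theta\cdot\nabla V_\tau+\Delta\theta\,V_\tau)+\varepsilon^2\Delta V,$$

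where $\nabla$ and $\Delta$ act on $x$. For all $\theta$ and all $V$ periodic in $\tau$,

$$\int_{\mathbb T}\mathcal PV_\tau\,d\tau=\varepsilon\operatorname{div}\mathcal J,\qquad\mathcal J:=\nabla\theta\int_{\mathbb T}V_\tau^2\,d\tau+\varepsilon\int_{\mathbb T}V_\tau\nabla V\,d\tau. \tag{14}$$

Fix a constant $B$. We construct formal series $\theta=\sum\varepsilon^i\theta_i$ and $V=\sum\varepsilon^iV_i$ such that

$$\mathcal P=0\ \text{ in }\Omega_{\delta'}\times\mathbb T,\qquad\theta=B\varepsilon^2\ \text{ and }\ V(x,B\varepsilon)=0\ \text{ on }\partial\Omega. \tag{15}$$

Denote by $\mathcal P_i$ and $\mathcal J_i$ the coefficients of $\varepsilon^i$. By (12), $\mathcal P_0=0$, $\operatorname{div}\mathcal J_0=0$, and $V_0(x,0)=0$ on $\partial\Omega$.

Let $\mathcal L:=k^2\partial_\tau^2+2V_0$. It annihilates $P_\tau$ and $P_\mu+(\omega'/\omega)\tau P_\tau$. The latter is not periodic, by (p₃). So, on $\mathbb T$, the kernel of the self-adjoint operator $\mathcal L$ is spanned by $V_{0\tau}$, and its inverse on the orthogonal complement depends smoothly on $x$. The derivative of the profile with respect to $k$, namely $Z:=g^{1/4}P_\mu/\omega'$, satisfies

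$$\mathcal LZ=-2kV_{0\tau\tau},\qquad Z(x,0)\neq0.$$

Let $i\ge1$. Suppose the terms of index less than $i$ have been found, with $\mathcal P_0=\dots=\mathcal P_{i-1}=0$ and $\operatorname{div}\mathcal J_{i-1}=0$. Then

$$\mathcal P_i=\mathcal L\big(V_i-(\mathbf e\cdot\nabla\theta_i)Z\big)-R_i,$$

where $R_i$ is already known. By (14), $R_i$ is orthogonal to $V_{0\tau}$. Thus $\mathcal P_i=0$, whatever $\theta_i$ is, once we set

$$V_i:=\mathcal L^{-1}R_i+(\mathbf e\cdot\nabla\theta_i)Z.$$

Since $\int V_{0\tau}^2=J/k$ and $2\int V_{0\tau}Z_\tau=(J/k)_k$, we get $\mathcal J_i=\mathbf a\nabla\theta_i+Y_i$ with $Y_i$ known. So $\operatorname{div}\mathcal J_i=0$ is a linear wave equation for $\theta_i$.

The boundary conditions in (15) prescribe $\theta_i$ on $\partial\Omega$. They also prescribe $V_i(x,0)$ there in terms of $V_0,\dots,V_{i-1}$, and hence $\partial_\nu\theta_i$, because $Z(x,0)\ne0$. Solving this Cauchy problem completes the induction.

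Consider $i=1$. The function $R_1=-2\nabla\theta_0\cdot\nabla V_{0\tau}-\Delta\theta_0V_{0\tau}$ is odd in $\tau$, and so is $\mathcal L^{-1}R_1$. By parity, $Y_1=0$. The boundary condition is $V_1(x,0)=-BV_{0\tau}(x,0)=0$, so the Cauchy data of $\theta_1$ vanish. Therefore $\theta_1=0$, and $V_1$ is odd and independent of $B$.

Let $\theta^\varepsilon,V^\varepsilon$ be the partial sums up to index $l$, and define

$$W(x,\tau,\varepsilon):=V^\varepsilon\Big(x,\tau+\frac{\theta^\varepsilon(x)-\theta_0(x)}\varepsilon\Big)-V^\varepsilon(\Pi(x),B\varepsilon).$$

The last term is $\varepsilon^{l+1}$ times a smooth function. Thus $v=0$ on $\partial\Omega$, and the residual $\varepsilon^2\Delta v+v^2-g$ equals $\varepsilon^{l+1}$ times a smooth function of $(x,\theta_0/\varepsilon,\varepsilon)$, periodic in the second variable. This gives the $C^l$ bound.

On $\partial\Omega$ we have $k^2V_{0\tau\tau}(x,0)=g$. Consequently

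$$\partial_\nu v\to Bg/k+kV_{1\tau}(x,0)+\partial_\nu V_0(x,0)$$

uniformly there. Fix $B$ so large that the limit is positive.

For $|\tau|\le\pi$ one has $V_0\ge\sqrt g\,\mu+c\tau^2$ and $|V_1|\le C|\tau|$. Hence $v\ge cd-C\varepsilon^2$, which is positive when $d>C'\varepsilon^2$. Where $d\le C'\varepsilon^2$, we have $\varepsilon^2\partial_\nu^2v=g+o(1)>0$. There $v$ is convex along each normal segment, and its boundary data make it positive for $d>0$. □

The next lemma extinguishes the wave before it leaves the collar.

**Lemma 4.3.** *Let $g$ be $\delta'$-admissible, $0<\delta<\delta'$, $\alpha\in[0,1)$, and $l\ge2$. For small $\varepsilon$ there is $v_\varepsilon\in C^\infty(\overline\Omega)$ such that:*

**(i₁)** *$v_\varepsilon>0$ in $\Omega$, and $v_\varepsilon=0<\partial_\nu v_\varepsilon$ on $\partial\Omega$;*

**(i₂)** *$\varepsilon^2\Delta+2v_\varepsilon$ is injective on $H_0^1(\Omega)$;*

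**(i₃)** *$g_\varepsilon:=\varepsilon^2\Delta v_\varepsilon+v_\varepsilon^2$ tends to $g$ in $C^{0,\alpha}(\overline\Omega)$, in $C^l(\Omega_\delta)$, and in $C^l(\{d\ge\delta'\})$.*

**Proof.** Put $\delta_1:=(\delta+\delta')/2$. For a small $\ell>0$, independent of $\varepsilon$, define

$$\hat\mu:=\mu+\chi\Big(\frac{d-\delta_1}\ell\Big)(1-\mu),\qquad\hat k:=g^{1/4}\omega(\hat\mu)\ge k,$$

and extend $\hat\mu$ by $1$ to the rest of $\Omega$. Writing $\nabla^\top$ for the gradient along the level sets of $d$, we solve

$$\partial_\nu\hat\theta=\big(\hat k^2-|\nabla^\top\hat\theta|^2\big)^{1/2}\ \text{ for }\delta_1\le d\le\delta_1+3\ell,\qquad\hat\theta=\theta_0\ \text{ for }d=\delta_1.$$

Near the initial data the radicand is bounded below independently of small $\ell$, because $\hat k\ge k$ and $\partial_\nu\theta_0>0$. The cut-off depends only on the evolution variable $d$. So the derivatives of the Hamiltonian with respect to tangential position and momentum are also bounded independently of $\ell$. The characteristic flow is therefore $O(\ell)$-close to the identity in $C^1$, and a smooth solution exists when $\ell$ is small. By uniqueness it equals $\theta_0$ for $d\le\delta_1+\ell$. Extend it by $\theta_0$ towards $\partial\Omega$, and smoothly in any way to the rest of $\Omega$.

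Take a smooth $\chi_1$ equal to $1$ on $\Omega_\delta$ and supported in $\Omega_{\delta_1}$. With $W$ from Lemma 4.2, set

$$\hat W:=\sqrt g\,P(\hat\mu,\tau)+\chi_1\,(W-V_0),\qquad v_\varepsilon:=\hat W(x,\hat\theta/\varepsilon,\varepsilon).$$

By (p₁), $\hat W$ is smooth. On $\Omega_\delta$, the function $v_\varepsilon$ is that of Lemma 4.2. Outside $\Omega_\delta$ one has $v_\varepsilon\ge\sqrt g\,\hat\mu-C\varepsilon>0$, and $v_\varepsilon=\sqrt g$ for $d\ge\delta'$. This proves (i₁) and the two $C^l$ limits.

At $\varepsilon=0$, the identity $|\nabla\hat\theta|^2\hat W_{\tau\tau}+\hat W^2=g$ holds everywhere. Hence $g_\varepsilon-g=\varepsilon\,\Xi(x,\hat\theta/\varepsilon,\varepsilon)$, with $\Xi$ smooth on $\overline\Omega\times\mathbb T\times[0,1]$. This is $O(\varepsilon)$ in $C^0$ and $O(1)$ in $C^1$, hence $O(\varepsilon^{1-\alpha})$ in $C^{0,\alpha}$.

Finally, each Dirichlet eigenvalue of $-\varepsilon^2\Delta-2(v_\varepsilon+t\phi_1)$ is strictly decreasing in $t$. So this operator is injective for all but countably many $t$. Replacing $v_\varepsilon$ by $v_\varepsilon+t_\varepsilon\phi_1$, for suitable $t_\varepsilon\to0^+$, gives (i₂) and preserves the other properties. □

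Let $X_\delta$ be the Fréchet space of functions $g\in\bigcap_{\alpha<1}C^{0,\alpha}(\overline\Omega)$ whose restrictions to the compact set $\Omega_\delta$ and to the open set $\Omega\setminus\Omega_\delta$ are smooth. Its seminorms are the $C^{0,\alpha}(\overline\Omega)$ norms, the $C^l(\Omega_\delta)$ norms, and the $C^l$ norms on compact subsets of $\Omega\setminus\Omega_\delta$.

**Theorem 4.4.** *Let $g_0\in C^\infty(\overline\Omega)$ be positive and let $\delta>0$ be sufficiently small.*

**(i₄)** *If $N\le5$ and $\min_{\partial\Omega}K_{g_0}<0$, then $S(g)$ is bounded for every $g$ in a neighborhood of $g_0$ in $X_\delta$.*

**(i₅)** *If $N\ge1$ and $\min_{\partial\Omega}K_{g_0}>0$, then $S(g)$ is unbounded for every $g$ in a dense $G_\delta$ subset of a neighborhood of $g_0$ in $X_\delta$.*

**Proof.** Assertion (i₄) follows from Corollary 3.4.

For (i₅), let $\mathcal G_n$ be the set of $g\in C(\overline\Omega)$ for which (3) has a solution satisfying (i₁)–(i₂) for some $\varepsilon<1/n$. Apply the inverse function theorem to $v\mapsto\varepsilon^2\Delta v+v^2$, from $W^{2,q}\cap W_0^{1,q}$ to $L^q$, with $q>\max\{N,2\}$. Since (i₁)–(i₂) persist under $C^1$-small perturbations vanishing on $\partial\Omega$, the set $\mathcal G_n$ is open in $C(\overline\Omega)$.

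Take $\delta_0,\eta_0,m$ from Lemma 4.1 and let $\delta<\delta_0$. Let $E:C^\infty(\Omega_\delta)\to C^\infty(\overline\Omega)$ be a continuous linear extension operator [15]. The set

$$\mathcal U:=\{g\in X_\delta:\ \min g>0,\ \|E(g-g_0)\|_{C^m(\overline\Omega)}<\eta_0\}$$

is an open neighborhood of $g_0$. By Baire's theorem, it suffices to show that each $\mathcal G_n\cap\mathcal U$ is dense in $\mathcal U$.

Given $g\in\mathcal U$, put

$$G:=g_0+E(g-g_0),\qquad g^\sigma:=G+\chi\Big(\frac{d-\delta}\sigma\Big)(g-G).$$

For small $\sigma$, the function $g^\sigma$ is smooth and positive on $\overline\Omega$, and it equals $G$ on $\Omega_{\delta+\sigma}$. By Lemma 4.1 it is $\delta'$-admissible for all $\delta'\in(\delta,\delta+\sigma]$.

The difference $g-g^\sigma$ is supported in $\{\delta\le d\le\delta+2\sigma\}$. For every $\alpha'<1$, it is $O(\sigma^{\alpha'})$ in $C^0$ and bounded in $C^{0,\alpha'}$. By interpolation, $g^\sigma\to g$ in $X_\delta$.

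Every neighborhood of $g^\sigma$ contains one defined by the three norms in (i₃), for some $\alpha$, $l$, and $\delta'\in(\delta,\delta+\sigma]$. By Lemma 4.3 it meets $\mathcal G_n$. □

For $\alpha\in[0,1)$, let $h^\alpha$ be the closure of $C^\infty(\overline\Omega)$ in $C^{0,\alpha}(\overline\Omega)$, so that $h^0=C(\overline\Omega)$.

**Corollary 4.5.** *For every $g$ in a dense $G_\delta$ subset of $\{g\in h^\alpha:\min g>0\}$, Problem* (1) *has positive solutions for arbitrarily large $\lambda$. If $N\le5$, there are also arbitrarily large $\lambda$ for which it has no nonnegative solution.*

**Proof.** Take $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$ and $\psi'(0)=1$. For smooth $g>0$ and fixed $t\in\mathbb R$, the functions $g+t\sigma\psi(d/\sigma)$ tend to $g$ in $h^\alpha$ as $\sigma\to0^+$. For them, the quantity (2) equals $K_g+5t/(4g)$. So smooth functions with $K_g>0$ are dense, and so are those with $K_g<0$.

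By the first fact and Lemmas 4.1 and 4.3, each open set $\mathcal G_n$ is dense. Now let $N\le5$, and let $\mathcal N_n$ be the set of $g$ for which (1) has no nonnegative solution for some $\lambda>n$. It is dense by the second fact and Corollary 3.4.

It is also open. Indeed, for fixed $\lambda$, the blow-up argument of Lemma 3.1, made at a maximum point, bounds all nonnegative solutions in terms of $\|g\|_\infty$. Solvability therefore passes to uniform limits of $g$. Baire's theorem concludes the proof. □

## 5. Intervals and annuli

Here $\Omega$ is an annulus $\{a<|x|<b\}$, or an interval $(a,b)$ when $N=1$. In the latter case every function counts as radial. Let $g=g(r)$ be smooth and positive on $[a,b]$, and put

$$A(r):=r^{N-1}g(r)^{5/4}.$$

The condition $K_g>0$ means $A'(a)>0>A'(b)$. When $A\ge A(a)$ on $[a,b]$, define

$$\bar\jmath:=j_0\frac{A(a)}A,\qquad\kappa:=\min_{r\in\{a,b\}}\frac{|A'|}{g^{1/4}A},\qquad\Theta:=\int_a^b\bar\jmath\,|\tilde\omega'(\bar\jmath)|\,g^{1/4}dr.$$

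**Theorem 5.1.** *Let $N\ge1$.*

**(i₆)** *If* (1) *has nonnegative radial solutions for arbitrarily large $\lambda$, then $A(a)=A(b)=\min A$.*

**(i₇)** *If $A(a)=A(b)<A(r)$ on $(a,b)$ and $A'(a)>0>A'(b)$, then* (1) *has positive radial solutions for arbitrarily large $\lambda$. If, in addition, $\kappa\Theta>n\,\omega(0)$ for some $n\in\mathbb N$, it has at least $n$ of them for all large $\lambda$.*

**Proof.** *Step 1: averaging.* We use the classical method described in [2]. Put

$$\sigma:=\int_a^rg^{1/4}\in[0,L],\qquad X:=g^{-1/2}v,\qquad Y:=\varepsilon g^{-3/4}v_r.$$

Dots denote derivatives in $\sigma$, and $A_0:=A(a)$. Equation (3) becomes

$$\varepsilon\dot X=Y-\varepsilon\alpha_1X,\qquad\varepsilon\dot Y=1-X^2-\varepsilon\alpha_2Y,$$

where $\alpha_1$ and $\alpha_2$ are the logarithmic $\sigma$-derivatives of $g^{1/2}$ and $r^{N-1}g^{3/4}$. Thus $\alpha_1+\alpha_2=\dot A/A$.

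In the region of closed orbits, write $(X,Y)=(P,\omega P_\tau)(\mu,\varphi)$ and $I:=Aj(\mu)$. Then

$$\dot I=\Gamma:=A\,[\alpha_1(j-Xj_X)+\alpha_2(j-Yj_Y)],\qquad\dot\varphi=\varepsilon^{-1}\tilde\omega(I/A)+\Upsilon,$$

with $\Gamma,\Upsilon$ smooth functions of $(\sigma,I,\varphi)$. The symmetry $Y\mapsto-Y$ shows that $\Gamma$ is even and $\Upsilon$ is odd in $\varphi$. Moreover, $(j_X,j_Y)=\frac{2\pi}\omega(X^2-1,Y)$. So $Xj_X$ and $Yj_Y$ both have mean $j$, and $\Gamma$ has zero mean.

The following holds as long as $j$ stays in a fixed compact subset of its range. If $h(\sigma,I,\varphi)$ is smooth with zero mean in $\varphi$, then along solutions

$$h=\varepsilon\frac d{d\sigma}\Big(\tilde\omega^{-1}\int_0^\varphi h\Big)+O(\varepsilon),\qquad\text{whence}\qquad\int_0^\sigma h=O(\varepsilon). \tag{16}$$

The function $\Psi:=\tilde\omega^{-1}\int_0^\varphi\Gamma$ is periodic and odd in $\varphi$, and

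$$\frac d{d\sigma}(I-\varepsilon\Psi)=-\varepsilon(\Psi_\sigma+\Psi_I\Gamma+\Psi_\varphi\Upsilon).$$

The bracket is odd, so (16) gives

$$I-\varepsilon\Psi=\text{const}+O(\varepsilon^2). \tag{17}$$

*Step 2: proof of* (i₆). We claim that $\mathcal H=\frac12Y^2+\frac13X^3-X\le o(1)$ uniformly. Otherwise, along a subsequence, $\mathcal H$ has a maximum $m_\varepsilon\ge c>0$ at some $\sigma_\varepsilon$. The functions $m_\varepsilon^{-1/3}X(\sigma_\varepsilon+\varepsilon m_\varepsilon^{-1/6}t)$ then subconverge, on at least a half-line, to a nonnegative solution of $X''+X^2=c_0\ge0$ with $\frac12X'^2+\frac13X^3-c_0X=1$. This is impossible, since such a solution crosses zero in both time directions.

At the endpoints, $\mathcal H\ge0$. So $j\le j_0+o(1)$ everywhere, and $j=j_0+o(1)$ at both ends. By (17) and continuation, $j$ stays away from zero and $Aj=A_0j_0+o(1)$ on $[0,L]$. This proves (i₆).

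*Step 3: proof of* (i₇). Put $T_0:=2\pi/\omega(0)$, and let $s$ range in a compact subinterval of $(0,\kappa T_0)$. Start at $\sigma=0$ with $X=0$, $Y>0$, and $j=j_0(1+\varepsilon s)$. Then $\varphi(0)\to0^+$. Since $0<\bar\jmath\le j_0$, (17) remains valid on $[0,L]$ by continuation. It reads

$$j=\bar\jmath\,(1+\varepsilon s)+\varepsilon\Psi/A+o(\varepsilon), \tag{18}$$

uniformly in $\sigma$ and $s$. Inserting this into the equation for $\varphi$ and using (16), we find

$$\varphi(L)=\frac1\varepsilon\int_0^L\tilde\omega(\bar\jmath)\,d\sigma-s\Theta+o(1). \tag{19}$$

Fix a small $\eta>0$ and let $m\in\mathbb N$. If $\varphi(L)=2\pi m$, then $\Psi=0$ at $L$. Thus $j(L)>j_0$ by (18), and $X(L)<0$. If $\varphi(L)=2\pi m-\eta$, then $X(L)=P(0,\eta)+o(1)>0$. Hence, whenever $\varphi(L)$ sweeps $[2\pi m-\eta,2\pi m]$ along a path of parameters $(\varepsilon,s)$ with $\varepsilon$ small, we obtain a solution with $X(L)=0$ and $\varphi(L)$ in that interval. Necessarily $\varphi(L)=2\pi m-o(1)$.

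This solution is positive. Indeed, the interior critical points of $v$ occur where $\varphi\in\pi\mathbb Z$. At odd multiples of $\pi$ one has $X>1$. Even multiples are reached at distance at least $(T_0-o(1))\varepsilon$ from both ends, where

$$A\ge A_0\big(1+(\kappa T_0-o(1))\varepsilon\big).$$

Since $s<\kappa T_0$, (18) gives $j<j_0$ at these points, that is, $X>0$.

Letting $\varepsilon\to0^+$ with $s$ fixed, (19) proves the first assertion. If $\kappa T_0\Theta>2\pi n$, take $\eta$ small and the range of $s$ close to $(0,\kappa T_0)$. Then, for every small fixed $\varepsilon$, the angle $\varphi(L)$ sweeps $n$ different intervals of the above form as $s$ varies. This yields $n$ distinct positive solutions. □

**Example 5.2.** Let $\Omega=(-1,1)$ and $g(x)=1+\beta(1-x^2)$. For $\beta=0$ the set $S(g)$ is bounded [12, Example 4.1]. For every $\beta>0$ it is unbounded, by (i₇). Moreover, $\kappa=5\beta/2$, and (p₃) gives

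$$\kappa\Theta\ge c\beta\int_{-1}^1\frac{dx}g\ge c\log(1+2\beta).$$

So, given $n$, if $\beta$ is large then (1) has at least $n$ positive solutions for all large $\lambda$.

**Remark 5.3.** The loss of smoothness in (i₅) cannot be avoided in general. Let $N=1$, $K_{g_0}>0$, and $g_0(a)\ne g_0(b)$. By (i₆), $S(g)$ is bounded for every smooth $g$ uniformly close to $g_0$.

## 6. Critical points on the positive cone

Let $N\le5$, let $\mathcal C:=\{u\in H_0^1(\Omega):u\ge0\}$, and put

$$\Phi_\lambda(u):=\int_\Omega\Big(\frac12|\nabla u|^2-\frac13u^3+\lambda gu\Big)dx.$$

Denote by $c_\lambda$ the mountain pass level of the paths in $\mathcal C$ joining $0$ to a point $u_1\in\mathcal C$ with $\Phi_\lambda(u_1)<0$. The nontrivial critical point on $\mathcal C$ given by [12, Theorem 5.3 and Example 5.4], which recovers Chang's result, lies at this level.

**Proposition 6.1.** *Let $N\le5$ and let $g\in L^\infty(\Omega)\setminus\{0\}$ be nonnegative. For large $\lambda$, no point of $\mathcal C$ at the level $c_\lambda$ solves* (1).

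**Proof.** Take $\psi\in\mathcal C\setminus\{0\}$. For large $t$, the functional is negative on the segments $[t\psi,tu_1]$ and $[u_1,tu_1]$. Hence $c_\lambda\le\max_{t\ge0}\Phi_\lambda(t\psi)$. Choosing $\psi=\varepsilon^{-2}\psi_0((x-x_1)/\varepsilon)$, with $x_1\in\Omega$ and $\psi_0$ a fixed bump function, gives

$$c_\lambda\le C\lambda^{(6-N)/4}.$$

If $u\in\mathcal C$ solves (1), testing with $\phi_1$ yields $\int u^2\phi_1=\lambda\int g\phi_1+\lambda_1\int u\phi_1\ge c\lambda$. Testing with $u$ and using Hölder's inequality, we get

$$\Phi_\lambda(u)=\frac16\int_\Omega u^3+\frac\lambda2\int_\Omega gu\ge c\lambda^{3/2}.$$

For large $\lambda$ this exceeds $c_\lambda$. □
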